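# Recognizing permuted nearly Monge arrays: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $d$ and $\lambda$, Weiß, Knust, Shakhlevich and Waldherr solve the $d$-dimensional assignment problem in linear time on nearly Monge arrays in which each index has at most $\lambda$ incompatible partners per dimension. Their algorithm needs a suitable ordering of the indices, and they leave open whether one can be found efficiently for fixed $\lambda$, even for matrices. We classify this recognition problem for all fixed $d\ge2$ and $\lambda\ge0$: it is strongly NP-complete if $d\ge3$ and $(d-1)\lambda\ge3$, and polynomially solvable otherwise. For $n\times n$ matrices it takes $O(n^2)$ time for fixed $\lambda$, and $2^{O(\lambda)}n^2$ time whenever $n\ge4\lambda+2$. Under the Exponential Time Hypothesis the exponent cannot be reduced to $o(\lambda)$. Despite the hardness of recognition, for all fixed $d$ and $\lambda$ the assignment problem on a permuted nearly Monge array can be solved in $O(n^d)$ time.

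*Keywords:* Monge array, Recognition problem, Assignment problem, NP-completeness

## 1. Introduction

An instance of the axial $d$-dimensional assignment problem consists of disjoint index sets $I_1,\dots,I_d$ of size $n$ and an array $W$ of weights $w(x)$, $x\in I_1\times\dots\times I_d$. The task is to choose $n$ tuples of minimum total weight that use every index once. For $d\ge3$ this is NP-hard, but it becomes easy if the weights have a suitable order structure.

An *ordering* consists of a linear order on each set $I_u$. Given an ordering, tuples are compared coordinatewise, and $x\wedge y$ and $x\vee y$ denote their coordinatewise minimum and maximum. The array is *Monge* if
$$w(x\wedge y)+w(x\vee y)\le w(x)+w(y)\tag{1}$$
for all $x,y$. In that case the diagonal is an optimal assignment, see [3].

Weiß, Knust, Shakhlevich and Waldherr [12] extend this setting to forbidden combinations. Some pairs of indices from different sets are declared *incompatible partners*, and each index has at most $\lambda$ partners in each other set. A tuple is *feasible* if it contains no incompatible pair. Feasible tuples have finite weight, and all others have weight $\infty$. The array is *nearly Monge* if (1) holds whenever its four entries are finite. For fixed $d$ and $\lambda$, the resulting problem $\mathrm{AP}(d,\lambda)$ is solved in [12] in $O(n)$ time.

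That algorithm assumes that the ordering is known. We call an ordering *valid* if it makes $W$ nearly Monge, and *weakly valid* if it makes every two-dimensional submatrix nearly Monge. Both properties are preserved when all $d$ orders are reversed. They coincide for $d=2$. They also coincide for $\lambda=0$, since an array with finite entries is Monge if and only if its two-dimensional submatrices are Monge [1]. They differ already for $d=3$ and $\lambda=1$ [12, Observation 6]. An array with a valid ordering is *permuted nearly Monge*, and we denote the problem of recognizing such arrays by $\mathrm{REC}(d,\lambda)$.

Without infinite entries, recognition takes $O(n^2)$ time for matrices [6] and polynomial time in higher dimensions [10]. The closest earlier work on missing entries is by Deineko, Rudolf and Woeginger [7]. They prove NP-completeness for matrices with arbitrarily many unspecified entries. They also give an $O(n^2\log n)$ algorithm for Supnick matrices, which are symmetric and have an unspecified diagonal. Section 4.2 of [12] leaves the matrix case with fixed $\lambda$ open, asks for a running time below $O(n^3)$, and points out that higher dimensions cause further difficulties.

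We determine exactly how far the hardness extends. For fixed parameters, $\mathrm{REC}(d,\lambda)$ is NP-complete if
$$d\ge3\quad\text{and}\quad(d-1)\lambda\ge3,\tag{2}$$
and it is polynomially solvable otherwise. Thus, beyond two dimensions, the problem becomes hard as soon as the bound $(d-1)\lambda$ on the total number of partners of an index reaches three.

Section 2 contains the lower bounds. Sections 3 and 4 show that, for fixed parameters, a weakly valid ordering can be found in time linear in the size of the array. For $d=2$ this answers the question of [12]. Section 5 treats the remaining case $\mathrm{REC}(3,1)$. Section 6 solves the assignment problem when the ordering is unknown, and Section 7 summarizes the results.

Throughout, the input lists the incompatible pairs and all $n^d$ entries. Finite entries are rational, and adding or comparing them takes unit time.

## 2. NP-completeness of problem REC(d, λ)

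Our reductions start from NAE-3SAT, which is NP-complete [11]. An instance consists of clauses with three literals each. It is *satisfiable* if some truth assignment gives every clause both a true and a false literal.

### 2.1. Arrays defined by blocks

We construct arrays whose ordering is forced except within small blocks. As in the hardness proofs of [5], a 0/1 array is added to a quadratic Monge array. The inequalities that remain to be satisfied are of the kind violated in the example of [12, Section 4.2].

Suppose that each $I_u$ is partitioned into *blocks* numbered $1,2,\dots$, and let $\beta(i)$ be the number of the block containing $i$. The first and last blocks of $I_u$ are distinct singletons $\{\bot_u\}$ and $\{\top_u\}$ whose elements have no partners. An ordering *respects the blocks* if $\beta$ is non-decreasing on each $I_u$.

A *cell* is a product of $d$ blocks, one from each set. A *gadget* is a cell such that

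- it uses no first or last block;
- it contains exactly two feasible tuples;
- these tuples differ in at least $2$ and at most $d-1$ coordinates.

Select a family of gadgets and mark one feasible tuple in each. Put $g(x)=1$ for marked tuples and $g(x)=0$ otherwise. For feasible $x$ define
$$w(x)=f(x)+g(x),\qquad f(x)=-2\sum_{u<v}\beta(x_u)\beta(x_v).\tag{3}$$

**Lemma 1.** *The array (3) has the following properties.*

(a) *Every valid ordering respects the blocks, possibly after reversing all $d$ orders.*

(b) *Every ordering that respects the blocks is weakly valid.*

(c) *Such an ordering is valid if and only if the two feasible tuples of every selected gadget are incomparable.*

**Proof.** Let $a,a'\in I_u$ with $\beta(a)<\beta(a')$, and let $v\ne u$. Consider the submatrix with rows $a,a'$ and columns $\bot_v,\top_v$, with every other coordinate fixed to $\bot$. Its entries are finite and unmarked, and in the stated order it satisfies (1) strictly. Hence in a valid ordering $a<a'$ holds if and only if $\bot_v<\top_v$. Taking $a=\bot_u$ and $a'=\top_u$ shows that the comparison of $\bot$ with $\top$ is the same in all dimensions. This proves (a).

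Now let the ordering respect the blocks, and let $x,y,x\wedge y,x\vee y$ be feasible. With $\varepsilon_u=\beta(x_u)-\beta(y_u)$ we have
$$f(x)+f(y)-f(x\wedge y)-f(x\vee y)=2\sum_{u<v:\ \varepsilon_u\varepsilon_v<0}|\varepsilon_u\varepsilon_v|.$$
If the $\varepsilon_u$ take both signs, this is at least $2$, and (1) holds.

Otherwise we may assume that all $\varepsilon_u\le0$. Then $x\wedge y$ lies in the cell of $x$, and $x\vee y$ lies in the cell of $y$. A violation of (1) requires $g(x\wedge y)>g(x)$ or $g(x\vee y)>g(y)$. So one of the comparable pairs $\{x\wedge y,x\}$ and $\{y,x\vee y\}$ must consist of the two tuples of a selected gadget. This proves the "if" part of (c).

If $x$ and $y$ are comparable, (1) is an equality. If they are incomparable and differ in only two coordinates, then each of the two pairs above differs in only one coordinate, which is impossible in a gadget. This proves (b).

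Finally, suppose that the marked tuple $p$ and the unmarked tuple $p'$ of a selected gadget are comparable. Let $U$ be the set of coordinates in which they differ. If $p\le p'$, let $y$ agree with $p$ on $U$ and equal $\top$ elsewhere. Then $p'\wedge y=p$. The tuples $y$ and $p'\vee y$ are feasible and lie in the same cell. Both are unmarked, since $|U|<d$, so they have equal weights. As $w(p)=w(p')+1$, inequality (1) fails for $p'$ and $y$. If $p\ge p'$, use $\bot$ instead of $\top$ and interchange $\wedge$ and $\vee$. □

### 2.2. Arrays with fixed d and λ

**Theorem 1.** *For all fixed $d$ and $\lambda$ satisfying (2), problem $\mathrm{REC}(d,\lambda)$ is strongly NP-complete, even if a weakly valid ordering is supplied with the input.*

**Proof.** An ordering can be checked in $O(n^{2d})$ time, so the problem is in NP. Since $\lambda$ is only an upper bound, it suffices to prove hardness for $d\ge4$, $\lambda=1$ and for $d=3$, $\lambda=2$.

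Given an instance of NAE-3SAT, we construct blocks, partners and gadgets. It will be possible to order the blocks internally so that every selected gadget has incomparable tuples if and only if the instance is satisfiable. Lemma 1 then gives the reduction.

Besides $\{\bot_u\}$ and $\{\top_u\}$, each $I_u$ gets a singleton block $\{o_u\}$ without partners. A *switch* is a block $A=\{a^0,a^1\}$. Its *value* is true if $a^0<a^1$ and false otherwise. To *tie* switches $A$ and $B$ from different sets means to declare $(a^0,b^1)$ and $(a^1,b^0)$ incompatible.

Take at least $2$ and at most $d-1$ switches from different sets that are connected by ties. Complete them to a cell with the blocks $\{o_u\}$. In a feasible tuple of this cell the superscripts are all $0$ or all $1$. The cell is therefore a gadget, and its two tuples are incomparable exactly when the switches do not all have the same value. We denote such gadgets by $\langle A,B\rangle$ and $\langle A,B,C\rangle$.

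*Case 1: $d\ge4$, $\lambda=1$.* For a variable with $k$ occurrences, create a path of $6k$ switches lying in $I_1,I_2,I_3,I_1,I_2,I_3,\dots$. Tie every two consecutive switches $A,B$ and select $\langle A,B\rangle$. The values must alternate along the path, and we read the first one as the value of the variable.

Cut the path into segments of six switches and allocate one segment to each occurrence. In each of $I_1,I_2,I_3$, a segment contains one switch carrying the variable and one carrying its negation.

For a clause $(\ell_1,\ell_2,\ell_3)$, choose from the allocated segments a switch $A\subset I_1$ carrying $\ell_1$, a switch $B\subset I_2$ carrying $\ell_2$, and a switch $C\subset I_3$ carrying $\neg\ell_3$. Create a new switch $K\subset I_4$, tie it to $A$, $B$ and $C$, and select
$$\langle C,K\rangle\quad\text{and}\quad\langle A,B,K\rangle.$$
The first gadget forces $K$ to carry $\ell_3$. The second then says precisely that $\ell_1,\ell_2,\ell_3$ are not all equal. Every switch is tied to at most one switch in each other set, so $\lambda=1$.

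*Case 2: $d=3$, $\lambda=2$.* For a variable with $k$ occurrences, create a path of $2k$ switches lying alternately in $I_2$ and $I_3$, with ties and gadgets as before. All $k$ switches in $I_2$ carry the variable. Allocate one to each occurrence.

For a clause $(\ell_0,\ell_1,\ell_2)$, create a block $T=\{t_0,t_1,t_2\}\subset I_1$ and singleton blocks $\{e_0\},\{e_1\},\{e_2\}\subset I_3$. Subscripts are read modulo $3$. Write the switch allocated to $\ell_j$ as $B_j=\{b_j,b_j'\}$, naming its elements so that $b_j<b'_j$ exactly when $\ell_j$ is true. Declare the pairs
$$(t_j,b_j'),\qquad(t_{j+1},b_j),\qquad(t_{j+2},e_j)$$
incompatible for $j=0,1,2$, and select the three cells $T\times B_j\times\{e_j\}$.

The feasible tuples of the $j$th cell are $(t_j,b_j,e_j)$ and $(t_{j+1},b'_j,e_j)$, so it is a gadget. Its tuples are incomparable exactly when
$$t_{j+1}<t_j\iff \ell_j\text{ is true}.$$
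The three prescribed comparisons define a linear order on $T$ unless they form a cycle, that is, unless the three literals are equal.

Each $t_j$ has two partners in $I_2$ and one in $I_3$, and each $e_j$ has one partner. An index of a switch has at most two partners on its path and at most one in $I_1$. Hence $\lambda=2$.

In both cases, add singleton blocks without partners until all sets have the same size $n$. Number the blocks arbitrarily, keeping $\{\bot_u\}$ first and $\{\top_u\}$ last. Then $n$ is linear in the size of the instance, and (3) has $n^d$ entries, the finite ones being integers of absolute value $O(n^2)$. Lemma 1(b) supplies a weakly valid ordering. □

### 2.3. Matrices with arbitrary λ

The Exponential Time Hypothesis (ETH) implies that 3SAT with $N$ variables and $M$ clauses cannot be solved in time $2^{o(N+M)}$ [8]. The same holds for NAE-3SAT by the standard reduction: replace $a\vee b\vee c$ by $(a,b,s)$ and $(\neg s,c,z)$, where $s$ is new and $z$ is a new variable common to all clauses.

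**Theorem 2.** *Let $\lambda$ be part of the input. Unless ETH fails, $\mathrm{REC}(2,\lambda)$ cannot be solved in time $2^{o(\lambda)}n^{O(1)}$, even if $n\ge4\lambda+2$ and all finite entries are $0$ or $-1$.*

**Proof.** We pass through the problem of partitioning the vertices of a digraph into two acyclic sets, which is known to be NP-complete [2]. Given an instance of NAE-3SAT, take a vertex for each literal and for each occurrence of a literal. Join complementary literals by a 2-cycle, and join each occurrence to its literal by a 2-cycle. Put a directed triangle on the occurrences in each clause.

A partition has two acyclic parts exactly when it splits every 2-cycle and every clause triangle. Such a partition exists exactly when the instance is satisfiable. Number the vertices $1,\dots,k$, where $k=2N+3M$.

Put $\lambda=k$ and $n=4k+2$, and define
$$w_{ij}=\begin{cases}-1,& i=j\le k,\\ \infty,& i,j\le k,\ i\ne j,\text{ and }(i,j)\text{ is not an arc},\\ 0,&\text{otherwise.}\end{cases}$$

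Given a valid ordering, let $E$ consist of the vertices $j$ whose column precedes column $n$, and let $L$ contain the other vertices. For an arc $(i,j)$, the submatrix with rows $i,j$ and columns $j,n$ has the single nonzero entry $w_{jj}=-1$. Hence row $j$ precedes row $i$ if and only if $j\in E$. In the row order, all arcs within $E$ point backward and all arcs within $L$ point forward. Both sets are therefore acyclic.

Conversely, let $E,L$ be a partition into acyclic sets. Order $E$ so that its arcs point backward, and $L$ so that its arcs point forward. List the rows as $E$, then $k+1,\dots,n$, then $L$. List the columns as $E$ reversed, then $k+1,\dots,n$, then $L$ reversed.

For $i\in E$, all entries above $w_{ii}$ in its column and to its left in its row are infinite. For $i\in L$, the same holds for the entries below it and to its right. So no $-1$ lies on the antidiagonal of a finite $2\times2$ submatrix. Since all finite entries are nonpositive, the ordering is valid. □

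## 3. Some properties of weakly valid orderings

In this section we assume $\lambda\ge1$ and put
$$m=d\lambda.$$

### 3.1. Difference vectors

A *slice* is a matrix obtained by choosing a row set $I_u$ and a different column set $I_v$, and fixing one index in every other set. For rows $a,a'$ of a slice, not necessarily distinct, the *difference vector* is
$$\delta_{aa'}(z)=w(a,z)-w(a',z),\qquad z\in I_v,$$
where the fixed indices are suppressed. Its *domain* consists of the columns in which both entries are finite. An ordering is weakly valid exactly when, in every slice, $\delta_{aa'}$ is non-decreasing on its domain for all $a<a'$.

If the domain is nonempty, a column can be missing from it only by being a partner of $a$, of $a'$, or of one of the $d-2$ fixed indices. This gives the following bound.

**Observation 1.** *If two rows of a slice are both finite in some column, then they are both finite in all but at most $m$ columns. The same holds with rows and columns interchanged.*

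Indices $a,a'\in I_u$ are *twins* if each of their difference vectors is constant. Otherwise they form a *rigid pair*. These notions do not depend on an ordering. If a finite $2\times2$ submatrix has unequal diagonal sums, then both its row pair and its column pair are rigid. Hence only rigid pairs affect weak validity.

**Observation 2.** *An ordering that agrees with a weakly valid ordering on all rigid pairs is weakly valid.*

**Lemma 2.** *Weak validity of an ordering can be checked with $O(d^2m^2n^d)$ comparisons.*

**Proof.** Suppose that a finite $2\times2$ submatrix violates (1), and that more than $m$ rows lie strictly between its two rows. By Observation 1, one of them is finite in both columns. This row splits the inequality into two inequalities, one of which is violated. The same argument applies to columns. It therefore suffices to check submatrices with at most $m$ intermediate rows and at most $m$ intermediate columns. □

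### 3.2. Test sets

In a finite Monge matrix, the first and last columns determine a suitable order of the rows. Locating extreme indices is a familiar step in recognition algorithms, see [3,4,6]. With missing entries, different pairs of rows need different extreme columns. We show that a small set serving all pairs can be found without knowing the ordering.

Call $F\subseteq I_v$ a *test set* if every difference vector with column set $I_v$ and nonempty domain attains both its minimum and its maximum in $F$.

**Lemma 3.** *Let $n\ge2m+2$. In $(d\lambda)^{O(1)}n^d$ time one can either conclude that no weakly valid ordering exists, or compute sets $F_v\subseteq I_v$ with*
$$2m+2\le|F_v|\le20m+2,\qquad v=1,\dots,d,$$
*which are test sets provided that a weakly valid ordering exists.*

**Proof.** Choose any $m+1$ *reference indices* in each index set, and fix $v$. A *level set* of a difference vector is the set of all columns in which it takes one of its values. Call a level set *outer* if at most $m$ entries of the vector are smaller than that value, or at most $m$ are larger.

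Let $\mathcal S$ consist of the outer level sets of all vectors $\delta_{ar}$ in slices with column set $I_v$, where $r$ is a reference index. There are at most $(d-1)(m+1)n^{d-1}$ such vectors. Each has at most $2m+2$ outer level sets, which can be found in $O(mn)$ time.

Start with $F=\emptyset$. Bucket-sort $\mathcal S$ by non-decreasing size and process its members in that order:

(i) if $|S|\le4m$, put all of $S$ into $F$;

(ii) if $|S|>4m$ and $|S\cap F|\le2m$, choose $4m+1$ elements of $S$ and put them into $F$.

At the end,
$$S\subseteq F\quad\text{or}\quad|S\cap F|>2m\qquad\text{for every }S\in\mathcal S.\tag{4}$$
Reject if $|F|>20m+2$. Otherwise enlarge $F$ to size $2m+2$ if necessary, and return it as $F_v$. The running time is as claimed.

For the analysis, fix a weakly valid ordering. Call a subset of $I_v$ *initial* if it is obtained from a prefix by deleting at most $2m$ elements. Define *final* sets likewise from suffixes. Difference vectors are monotone and miss at most $m$ columns, so every member of $\mathcal S$ is initial or final.

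If $S,S'$ are both initial or both final, then
$$|S|\le|S'|\quad\Longrightarrow\quad|S\setminus S'|\le2m.\tag{5}$$
Indeed, the underlying prefixes or suffixes are nested, so one of $S\setminus S'$ and $S'\setminus S$ has at most $2m$ elements. The first of these sets is no larger than the second.

*Size of $F$.* The sets handled by rule (i) lie within the first $6m$ or the last $6m$ positions. Once rule (ii) has been applied to an initial set, every later initial set contains more than $2m$ of the chosen elements, by (5). So rule (ii) is applied to at most one initial set, and likewise to at most one final set. Thus $|F|\le12m+2(4m+1)=20m+2$, and the procedure does not reject.

*Test property.* Consider any $\delta_{aa'}$ with nonempty domain. Its extreme values occur at the first and last points of the domain. By symmetry it suffices to treat the first point $z_0$. At most $m$ columns precede $z_0$. By Observation 1, some reference row $r$ is finite in column $z_0$.

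Let $S$ and $S'$ be the level sets of $\delta_{ar}$ and $\delta_{a'r}$ that contain $z_0$. Both vectors are monotone and at most $m$ columns precede $z_0$, so both sets are outer and initial. We may assume $|S|\le|S'|$.

If $S\subseteq F$, then $z_0\in F$. Otherwise (4) and (5) give a column $z\in S\cap S'\cap F$. It lies in the domain of $\delta_{aa'}$, and
$$\delta_{aa'}(z)=\delta_{ar}(z)-\delta_{a'r}(z)=\delta_{ar}(z_0)-\delta_{a'r}(z_0)=\delta_{aa'}(z_0).\qquad\square$$

## 4. A linear-time algorithm for weakly valid orderings with fixed d and λ

**Theorem 3.** *Let $\lambda\ge1$ and $n\ge2d\lambda+2$. In $2^{O(d^2\lambda)}n^d$ time one can compute a list of $2^{O(d^2\lambda)}$ weakly valid orderings such that every weakly valid ordering agrees with a member of the list on all rigid pairs. In particular, the list is empty exactly when no weakly valid ordering exists.*

**Proof.** Apply Lemma 3, and return the empty list if it rejects. Otherwise try all choices of subsets $L_v\subset F_v$ with $|L_v|=m+1$, $v=1,\dots,d$. There are at most $2^{d(20m+2)}$ choices.

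For each choice, build a digraph $G_u$ on every $I_u$. It has an arc $a\to a'$ if, in some slice with row set $I_u$ and some column set $I_v$,
$$\delta_{aa'}(z)<\delta_{aa'}(z')\quad\text{for some }z\in L_v,\ z'\in F_v\setminus L_v.\tag{6}$$
There are $d(d-1)n^{d-2}$ slices with $n^2$ pairs of rows each, so this takes $(d\lambda)^{O(1)}n^d$ time. If all $G_u$ are acyclic, sort them topologically. Add the resulting ordering to the list if it passes the check of Lemma 2.

Now fix a weakly valid ordering, and consider the choice in which each $L_v$ consists of the first $m+1$ elements of $F_v$. In (6) we then have $z<z'$. So every arc $a\to a'$ joins a rigid pair with $a<a'$.

Conversely, let $a<a'$ be a rigid pair. Some vector $\delta_{aa'}$ is non-decreasing and nonconstant, and it remains nonconstant on the test set $F_v$. Both $L_v$ and $F_v\setminus L_v$ have more than $m$ elements. By Observation 1, the first point of the domain in $F_v$ lies in $L_v$, and the last lies outside $L_v$. These two points satisfy (6).

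Thus the arcs are exactly the rigid pairs, directed according to the fixed ordering. The digraphs are acyclic, and by Observation 2 the computed ordering passes the check. □

For fixed $d$ and $\lambda$, instances with $n<2d\lambda+2$ can be solved by enumeration. Instances with $\lambda=0$ are also instances with $\lambda=1$. Since weak validity is validity for matrices, we obtain the following.

**Corollary 1.** *For fixed $d$ and $\lambda$, one can find a weakly valid ordering, or show that none exists, in $O(n^d)$ time. Problem $\mathrm{REC}(2,\lambda)$ is solvable in $O(n^2)$ time for fixed $\lambda$, and in $2^{O(\lambda)}n^2$ time whenever $n\ge4\lambda+2$.*

By Theorem 2, the exponent $O(\lambda)$ is optimal under ETH.

If the rows and columns of a matrix must receive the same permutation, we identify $I_1$ with $I_2$ and sort $G_1\cup G_2$ topologically. The proof is otherwise unchanged. In particular, this recognizes permuted Supnick matrices in $O(n^2)$ time, compared with $O(n^2\log n)$ in [7].

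## 5. A polynomial-time algorithm for problem REC(3, 1)

Let $d=3$ and $\lambda=1$, so that $m=3$. Switches and ties still exist in this case. We show that, after boundedly many exceptional indices have been placed, the constraints of this kind form only paths and cycles.

We may assume that $n\ge8$ and, by Theorem 3, that a weakly valid ordering exists. Lemma 3 then gives test sets with $8\le|F_v|\le62$. For $\{u,v,s\}=\{1,2,3\}$, we write $w(a,b,z)$ for the entry with indices $a\in I_u$, $b\in I_v$ and $z\in I_s$.

### 5.1. Classes of twins

For $a,a'\in I_u$, put
$$\Delta_{aa'}(b,z)=w(a,b,z)-w(a',b,z)$$
wherever both entries are finite. The rows and columns of this partial matrix are the difference vectors of $a,a'$.

Call an index *special* if it has a partner in $F_1\cup F_2\cup F_3$, and *ordinary* otherwise. There are at most $2\cdot3\cdot62=372$ special indices.

**Lemma 4.** *Let $a,a',c\in I_u$.*

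(a) *The indices $a,a'$ are twins if and only if $\Delta_{aa'}$ is constant.*

(b) *If $c$ is ordinary and is a twin of both $a$ and $a'$, then $a,a'$ are twins.*

(c) *If all three indices are ordinary, $a,a'$ are twins, and $a<c<a'$ in a weakly valid ordering, then $a,c$ are twins.*

**Proof.** Consider a rectangle with at least three columns from which a matching has been deleted. Any two rows have a common undeleted column. Hence a function that is constant along every row and every column is constant on the whole set. The domain of $\Delta_{aa'}$ has this form, which proves (a).

Let $Q$ be the set of compatible pairs in $F_v\times F_s$. It also has this form. The function $\Delta_{aa'}$ attains its minimum and maximum in $Q$: starting from an extremal point, use the test property to move one coordinate into $F_v$ and then the other into $F_s$. Moreover, $w(c,\cdot,\cdot)$ is finite on $Q$ whenever $c$ is ordinary.

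In (b), the function $\Delta_{aa'}=\Delta_{ac}+\Delta_{ca'}$ is therefore constant on the part of its domain in $Q$. So its minimum equals its maximum.

In (c), both $\Delta_{ac}$ and $\Delta_{ca'}$ are non-decreasing along the rows and columns of $Q$, and their sum is constant. Hence $\Delta_{ac}$ is constant along these rows and columns. It is thus constant on $Q$, and so on its whole domain. □

By (b), the twin relation partitions the ordinary indices of each set into *classes*. By (c), the members of a class are consecutive in any weakly valid ordering once the special indices are ignored. We call a class *small* if it has at most three members, and *large* otherwise.

### 5.2. The remaining inequalities

Fix an ordering $\prec$ from the list of Theorem 3. Call an ordering *admissible* if it agrees with $\prec$ on all rigid pairs. All admissible orderings are weakly valid, and they arrange the classes in the same sequence.

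A *cross* $(a,a';b,b')$ consists of distinct $a,a'\in I_u$ and distinct $b,b'\in I_v$, $v\ne u$, such that both $(a,b')$ and $(a',b)$ are incompatible. Its vector is
$$h(z)=w(a,b,z)-w(a',b',z),\tag{7}$$
defined where both entries are finite. The cross is *active* if $h$ is not non-decreasing with respect to $\prec$.

**Lemma 5.** (a) *An admissible ordering is valid if and only if every active cross satisfies*
$$a'<a\quad\text{or}\quad b'<b.\tag{8}$$

(b) *If both $a,a'$ and $b,b'$ are twins in an active cross, then each ordinary index of that cross belongs to a small class.*

**Proof.** (a) By weak validity, we need only consider (1) for incomparable tuples that differ in all three coordinates. After naming the dimensions suitably, these are $(a,b,z')$ and $(a',b',z)$ with $a<a'$, $b<b'$ and $z<z'$. Inequality (1) then reads $h(z)\le h(z')$, with $h$ as in (7).

If $a,b'$ are compatible, then $w(a,b',z)$ is finite on the domain of $h$, and
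$$h(z)=\bigl[w(a,b,z)-w(a,b',z)\bigr]+\bigl[w(a,b',z)-w(a',b',z)\bigr]$$
is a sum of two non-decreasing difference vectors. The case of compatible $a',b$ is symmetric. So validity means that $h$ is non-decreasing for every cross with $a<a'$ and $b<b'$.

If $h(z)\ne h(z')$, then $\Delta_{zz'}(a,b)\ne\Delta_{zz'}(a',b')$, and $z,z'$ form a rigid pair by Lemma 4(a). Hence $h$ is non-decreasing in an admissible ordering exactly when it is non-decreasing with respect to $\prec$. This proves (a).

(b) Suppose that $a$ lies in a large class; the other cases are symmetric. Choose two members $c_1,c_2$ of this class outside $\{a,a'\}$. By Lemma 4(b), each is a twin of both $a$ and $a'$. Each is also compatible with $b$ and $b'$, whose only partners in $I_u$ are $a'$ and $a$.

For every $z$ in the domain of $h$ that is compatible with $c_i$, we have
$$h(z)=\Delta_{ac_i}(b,z)+\Delta_{bb'}(c_i,z)+\Delta_{c_ia'}(b',z),$$
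and all three terms are constant. So $h$ is constant except possibly at the partner of $c_i$. The indices $c_1,c_2$ cannot share a partner, and the domain of $h$ has at least $n-4\ge4$ points. It follows that $h$ is constant, so the cross is not active, a contradiction. □

### 5.3. The algorithm

**Theorem 4.** *Problem $\mathrm{REC}(3,1)$ is solvable in polynomial time.*

**Proof.** Every valid ordering is admissible for some member $\prec$ of the list. We try each member and look for an admissible ordering that satisfies the $O(n^2)$ conditions (8).

Enumerate the positions of all special indices. Since their number is bounded, there are polynomially many placements. A placement, together with the sequence of the classes, determines the set of positions occupied by each class. It remains to arrange each class within its positions. The outcome of any comparison between two indices is now either known or depends on the arrangement of a single class.

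Admissibility prescribes individual comparisons. A condition (8) that contains a rigid pair is either satisfied by admissibility or reduces to an individual comparison. By Lemma 5(b), all other conditions involve only special indices and small classes. We discard the current choice whenever known comparisons violate a requirement.

*Large classes.* Each large class can be arranged independently. Its requirements are precedence constraints between its members, together with lower and upper bounds on their positions. This is a standard unit-time scheduling problem, solved as follows.

Check that the precedence relation is acyclic. Propagate lower bounds forward and upper bounds backward, so that both are non-decreasing along the relation. Use bipartite matching to decide whether the members can be placed within their bounds. If a pair in such a placement violates a precedence constraint, exchange its positions. This preserves the bounds and reduces the number of inversions relative to a fixed linear extension. Repeating the exchange gives the required arrangement.

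*Small classes.* Each special index lies strictly between two positions of at most one class. Enumerate the arrangements of all small classes that enclose a special index in this way. There are boundedly many choices, and afterwards every comparison between a special index and a member of a small class is known.

A condition (8) that still depends on two classes $C\subseteq I_u$ and $D\subseteq I_v$ therefore has $a,a'\in C$ and $b,b'\in D$. Join $C$ and $D$ by an edge in that case.

Since $|C|\le3$, any two pairs in $C$ share an index, and this index has at most one partner in $I_v$. Hence $C$ has at most one neighbor among the classes of $I_v$. There are only two other index sets, so the graph has maximum degree two.

Each vertex of this graph has at most six arrangements, and each remaining requirement concerns one vertex or one edge. Dynamic programming along the paths and cycles decides whether all requirements can be met. □

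Theorems 1 and 4, together with Corollary 1 for the cases $d=2$ and $\lambda=0$, complete the classification.

**Corollary 2.** *For fixed $d\ge2$ and $\lambda\ge0$, problem $\mathrm{REC}(d,\lambda)$ is strongly NP-complete if $d\ge3$ and $(d-1)\lambda\ge3$, and polynomially solvable otherwise.*

## 6. The assignment problem with permuted nearly Monge arrays

Theorem 1 shows that, unless P = NP, one cannot in general prepare the input for the algorithm of [12] by finding a valid ordering in polynomial time. However, the exchange step behind the corridor property [12, Theorem 2] needs only weak validity. We include a short version of that argument.

**Lemma 6.** *Identify each $I_u$ with $\{1,\dots,n\}$ according to a weakly valid ordering. If an assignment of finite weight exists, then some optimal assignment satisfies $|x_u-x_1|\le d(d-1)\lambda$ for all its tuples $x$ and all $u$.*

**Proof.** Among the optimal assignments, choose one that maximizes $\sum_x(x_1+\dots+x_d)^2$. Suppose that two of its tuples $x,y$ are incomparable and that no index of $x$ is a partner of an index of $y$. Then the subarray on $\prod_u\{x_u,y_u\}$ is finite. Its two-dimensional submatrices are Monge, so it is Monge [1]. Replacing $x,y$ by $x\wedge y,x\vee y$ preserves optimality and strictly increases the chosen sum, a contradiction.

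The indices of $x$ have at most $d(d-1)\lambda$ partners in total, so $x$ is incomparable with at most that many tuples of the assignment. Suppose that $x_u>x_1$. Of the $x_u-1$ tuples with a smaller $u$th coordinate, at most $x_1-1$ have a smaller first coordinate. Thus at least $x_u-x_1$ tuples are incomparable with $x$. The case $x_u<x_1$ is symmetric. □

**Corollary 3.** *For fixed $d$ and $\lambda$, the assignment problem on a permuted nearly Monge array is solvable in $O(n^d)$ time when no ordering is given. Every deterministic algorithm must read at least $n^d-n$ entries in the worst case.*

**Proof.** Find a weakly valid ordering by Corollary 1. The dynamic program of [12, Section 6] computes a cheapest assignment within the corridor of Lemma 6 in $O(n)$ time, and it uses no further property of the weights.

For the lower bound, run an algorithm on the zero array. If it leaves more than $n$ entries unread, one of them is outside the assignment it returns. Change that entry to $-1$. The new array becomes Monge when this entry is moved to position $(1,\dots,1)$. The algorithm returns the same assignment, which is no longer optimal. □

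On an arbitrary input with the given $d$ and $\lambda$, this algorithm either returns an optimal assignment or correctly reports that the array is not permuted nearly Monge. It is therefore robust in the sense of Raghavan and Spinrad [9], even where recognition is NP-complete.

## 7. Conclusions

We have classified the recognition of permuted nearly Monge arrays for every fixed dimension and every fixed number of partners. Table 1 collects the results.

**Table 1.** Complexity when the ordering is unknown.

| Problem | Parameters | Complexity | Reference |
|---|---|---|---|
| $\mathrm{REC}(d,0)$ | $d$ fixed | polynomial | [6,10] |
| $\mathrm{REC}(2,\lambda)$ | $\lambda$ fixed | $O(n^2)$ | Corollary 1 |
| $\mathrm{REC}(2,\lambda)$ | $n\ge4\lambda+2$ | $2^{O(\lambda)}n^2$; no $2^{o(\lambda)}n^{O(1)}$ under ETH | Corollary 1, Theorem 2 |
| $\mathrm{REC}(3,1)$ | | polynomial | Theorem 4 |
| $\mathrm{REC}(3,\lambda)$ | $\lambda\ge2$ fixed | strongly NP-complete | Theorem 1 |
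| $\mathrm{REC}(d,\lambda)$ | $d\ge4$, $\lambda\ge1$ fixed | strongly NP-complete | Theorem 1 |
| Permuted $\mathrm{AP}(d,\lambda)$ | $d,\lambda$ fixed | $\Theta(n^d)$, deterministic | Corollary 3 |

Two quantitative questions remain. The polynomial in Theorem 4 has a very large degree, because the positions of the special indices are enumerated, and we do not know whether $O(n^3)$ time is possible. For matrices with $n<4\lambda+2$, enumeration takes $2^{O(\lambda\log\lambda)}$ time. Extending the bound $2^{O(\lambda)}$ to this range amounts to recognizing arbitrary permuted incomplete Monge matrices in $2^{O(n)}$ time.
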